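# Unifying Fourteen Attribution Methods at Any Depth with Tree Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attribution methods explain a deep neural network (DNN) by assigning a score to each input variable. Deng et al. showed that fourteen such methods distribute the terms of a Taylor expansion among the variables. Their result has two restrictions. Five back-propagation methods are analyzed for a single layer only. In addition, the Taylor series must converge to the output, which can fail for ReLU, sigmoid and softplus networks. We remove both restrictions. We refine Taylor interactions into *tree interactions*, and give explicit end-to-end weights for all fourteen methods, at any depth and at any distance from the baseline. For activations that are analytic in a strip, we determine the optimal rate at which interactions of bounded order recover an attribution. We also prove a converse: on polynomial networks, the allocations of tree interactions are exactly the smooth methods that do not depend on units. Finally, we show that the refinement is necessary. DeepLIFT and Deep SHAP obey the Taylor formula up to order two, and beyond that order they can produce any complete allocation.

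## 1 Introduction

The predictions of DNNs are hard to inspect, and attribution methods are among the most common tools for inspecting them. These methods come from unrelated heuristics, so comparing them requires a common language. Deng et al. [1] supplied one. They expanded a network $f$ at a baseline $\boldsymbol b$ into Taylor terms $I(\boldsymbol\kappa)$, indexed by degree vectors $\boldsymbol\kappa\in\mathbb N^n$, and wrote fourteen methods in the form

$$a_i=\sum_{\boldsymbol\kappa}w_{i,\boldsymbol\kappa}\,I(\boldsymbol\kappa).\tag{1}$$

Two restrictions keep this result from applying to the networks on which the methods are run.

**Depth.** For LRP-$\alpha\beta$, Deep Taylor, DeepLIFT Rescale, Deep SHAP and DeepLIFT RevealCancel, Eq. (1) is proved for one neuron as a function of the preceding layer [1, Theorems 11–15]. It does not describe the scores that reach the input of a deep network.

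**Convergence.** Let $b=0$ and $x=1$. The Taylor series of $\tanh(2x)$ diverges. All Taylor terms of $\mathrm{ReLU}(x-\frac12)$ vanish, although its Shapley value is $\frac12$. The softplus surrogate suggested in [1] does not help: $\eta^{-1}\log(1+e^{\eta(x-1/2)})$ is singular at $\frac12\pm \mathrm i\pi/\eta$, so its series diverges for every $\eta\ge4$.

We handle depth by recording how the network assembles each Taylor term. This record is a rooted tree. We handle convergence by summation procedures that are the same for all methods to which they apply.

| | Deng et al. [1] | This paper |
|---|---|---|
| The five back-propagation rules | one layer | any depth |
| Range of the series formulas | where the Taylor series represents $f$ | any distance from the baseline, ReLU included |
| Error at order $K$ | no bound | optimal rate for strip-analytic activations |
| Converse | none | characterization on polynomial networks |

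*Table 1. Scope of the two unifications.*

As a toy example, let a network compute $x_1\cdot(x_2x_3)$, with each product formed by two squaring neurons, and let $\boldsymbol b=\boldsymbol 0$. The one-layer weights of DeepLIFT Rescale predict the shares $(\frac13,\frac13,\frac13)$. The true shares are $(\frac12,\frac14,\frac14)$. These are the probabilities that a random walk down the tree of the expression ends at each variable. We prove that this description holds in general. Integrated Gradients chooses a uniform *leaf* of each tree, whereas DeepLIFT Rescale chooses a uniform *child* at each step.

Our contributions are the following.

- We express all fourteen methods end to end as allocations of tree interactions (Theorem 1).
- We bound the error of finite-order allocations and prove a matching lower bound (Theorem 2).
- We characterize the methods that allocate tree interactions, and those that satisfy Eq. (1) (Theorem 3).
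- We determine exactly how much of Eq. (1) survives for DeepLIFT and Deep SHAP in deep networks (Theorem 4).

## 2 Related work

### 2.1 Existing attribution methods

**Gradient-based methods.** Gradient×Input [5] and Grad-CAM [8] use the gradient at the sample. Integrated Gradients [6] averages it along a segment, and Expected Gradients [7] also averages over baselines.

**Back-propagation methods.** LRP-$\epsilon$ and LRP-$\alpha\beta$ [9], Deep Taylor [10], the two DeepLIFT rules [5] and Deep SHAP [3] pass scores backward by a local rule.

**Perturbation-based methods.** Occlusion-1 and Occlusion-patch [11], Prediction Difference [12] and the Shapley value [3] compare outputs on masked inputs.

We use the versions of these methods given in [1].

### 2.2 Understanding and unifying attribution methods

The closest work is [1], and [2] surveys the area. Ancona et al. [4] write several methods as modified gradients. Lundstrom and Razaviyayn [14] characterize Integrated Gradients by its action on monomials, and extend it to ReLU networks by smooth approximation. Chen et al. [13] interpret the DeepLIFT rules as Shapley values between groups of inputs to a neuron, and we adopt their description. Excitation Backprop [16] and the games of Zimmermann et al. [15] represent LRP-type rules by walks on the network graph. Those representations hold at any depth, but they do not say how interactions between variables are divided.

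It is known that DeepLIFT is not implementation invariant [6], and that the grouping of a three-factor product affects its allocation [20]. Theorem 4 identifies the full extent of this dependence.

Several of our tools are classical. Expanding compositions over rooted trees is the basis of Butcher series [17]. Theorem 3 is inspired by the characterization of those series through affine equivariance [18], and it uses the standard argument that smooth homogeneous functions are polynomials. Trees without branching are related to the path-lifting of ReLU networks [21]. Theorem 2 combines conformal re-expansion [22] with the optimal recovery formula for bounded analytic functions [19].

## 3 Unifying attribution methods

### 3.1 Explaining a DNN by tree interaction effects

**Preliminaries.** A network is a finite directed acyclic graph. Its nodes are the inputs $N=\{1,\dots,n\}$ and the neurons. A neuron $u$, fed by the set of nodes $P_u$, computes

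$$z_u=s_u+\sum_{v\in P_u}W_{uv}x_v,\qquad x_u=\sigma_u(z_u).$$

The output is $f(\boldsymbol x)=x_o$, where the neuron $o$ has no outgoing edge. Each activation is continuous, is $C^1$ outside a finite set of *kinks*, and satisfies $|\sigma'(t)|\le Ce^{C|t|}$. This includes ReLU, sigmoid, tanh, softplus, GELU and all polynomials.

Each node has a reference value $r_v$. We normally use the *baseline reference*, in which $r_v$ is the value of $v$ on the input $\boldsymbol b$. For LRP-$\alpha\beta$ and Deep Taylor we follow [1] and use the *zero reference* $r_v=0$. Put

$$\Delta_v=x_v-r_v,\qquad \tilde z_u=s_u+\sum_vW_{uv}r_v,\qquad d_{uv}=W_{uv}\Delta_v,\qquad d_{uG}=\sum_{v\in G}d_{uv},$$

and $\boldsymbol\Delta=(\Delta_i)_{i\in N}$. If $\sigma_u$ is analytic, define $c_{u,k}$ by $\sigma_u(\tilde z_u+t)-r_u=\sum_{k\ge0}c_{u,k}t^k$.

**Tree interaction effects.** For an input $i$, let $\mathcal T_i$ consist of a single leaf labelled $i$. For a neuron $u$, let $\mathcal T_u$ consist of the ordered trees $\tau=u[\tau_1,\dots,\tau_k]$, where $k\ge0$, $\tau_j\in\mathcal T_{v_j}$ and $v_j\in P_u$. The child labels $v_j$ may repeat. Define

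$$I(i)=\Delta_i,\qquad I(u[\tau_1,\dots,\tau_k])=c_{u,k}\prod_{j=1}^kW_{uv_j}I(\tau_j).\tag{2}$$

Let $\kappa_i(\tau)$ be the number of leaves labelled $i$. The *order* of $\tau$ is $|\tau|=\sum_i\kappa_i(\tau)$, and its *receptive field* is $S_\tau=\{i:\kappa_i(\tau)>0\}$. Trees with $|S_\tau|=1$ are the independent effects.

Under the baseline reference, $c_{u,0}=0$. We then discard the trees that contain a childless neuron, which leaves finitely many trees of each order. Sums over $\tau$ range over $\mathcal T_o$ unless stated otherwise.

We speak of the *convergent case* if either

- all activations are entire and $\boldsymbol x$ is arbitrary, or
- all activations are analytic, the baseline reference is used, and $\boldsymbol x$ is close enough to $\boldsymbol b$.

**Proposition 1.** *(Proof in Appendix A) In the convergent case, every node $v$ satisfies $\sum_{\tau\in\mathcal T_v}2^{|\tau|}|I(\tau)|<\infty$ and $\sum_{\tau\in\mathcal T_v}I(\tau)=\Delta_v$.*

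**General activations.** For $h>0$, put $\sigma^h(t)=\mathbb E\,\sigma(t+h\xi)$, where $\xi$ is standard normal. This is the convolution of $\sigma$ with a Gaussian density, so it is entire. Let $f_h$ be the network with activations $\sigma_u^h$. Let $I_h(\tau)$ be its tree interactions, with the reference values recomputed in $f_h$. Unlike a softplus surrogate, $f_h$ is in the convergent case at every input.

### 3.2 Connections with Taylor interactions and the Harsanyi dividend

Let $\boldsymbol x_T$ be the sample with the variables outside $T$ set to their baseline values. The Harsanyi dividend [23] of a nonempty set $S$ is $H(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}f(\boldsymbol x_T)$.

**Proposition 2.** *(Proof in Appendix A) Use the baseline reference. For analytic activations, $I(\boldsymbol\kappa)=\sum_{\boldsymbol\kappa(\tau)=\boldsymbol\kappa}I(\tau)$. For every network and input, $H(S)=\lim_{h\downarrow0}\sum_{S_\tau=S}I_h(\tau)$.*

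Thus tree interactions refine Taylor interactions. The second identity extends [1, Theorem 1] beyond the domain of convergence.

### 3.3 Rewriting attributions as weighted sums of tree interactions

We say that a method is *defined* at $(\boldsymbol x,\boldsymbol b)$ if its formula does not require the value of any $\sigma_u'$ at a kink. For an integral, this is required at almost every point.

For any weights, sample and baseline, this condition holds for almost all biases. Indeed, each point at which $\sigma_u'$ is evaluated belongs to a finite list of expressions of the form $s_u$ plus a quantity independent of $s_u$ (for each value of the integration variable). Fubini's theorem then applies.

**Theorem 1 (main theorem).** *(Proof in Appendix B) Consider a network of any depth, and any of the fourteen methods that is defined at $(\boldsymbol x,\boldsymbol b)$. Let $w_i(\tau)$ be its weights from Section 3.4, which do not depend on $h$. Then*

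$$a_i=\lim_{h\downarrow0}\ \sum_\tau w_i(\tau)\,I_h(\tau),\tag{3}$$

*and the series converges absolutely for every $h>0$. For piecewise linear activations, the series differs from $a_i$ by $O(h)$. In the convergent case no smoothing is needed: $a_i=\sum_\tau w_i(\tau)I(\tau)$.*

Expected Gradients and Prediction Difference average over baselines. For them, the theorem applies to each baseline inside the expectation.

### 3.4 Unifying fourteen attribution methods with tree interactions

| Methods | Weight $w_i(\tau)$ |
|---|---|
| Gradient×Input, LRP-$\epsilon$, Grad-CAM (with $\boldsymbol b=\boldsymbol 0$) | $\kappa_i(\tau)$ |
| Occlusion-1, Prediction Difference | $\mathbf 1[i\in S_\tau]$ |
| Occlusion-patch, with $i$ in the patch $Q$ | $\mathbf 1[Q\cap S_\tau\ne\emptyset]$ |
| Integrated Gradients, Expected Gradients | $\kappa_i(\tau)/\lvert\tau\rvert$ |
| Shapley value | $\mathbf 1[i\in S_\tau]/\lvert S_\tau\rvert$ |
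| DeepLIFT Rescale | Eq. (5), one group |
| DeepLIFT RevealCancel | Eq. (5), groups by sign |
| Deep SHAP | Eq. (5), singleton groups |
| LRP-$\alpha\beta$, Deep Taylor | Eq. (6) |

*Table 2. End-to-end allocation weights.*

**Gradient and perturbation methods.** Rows two to five have the weights found in [1]. For the first row, [1] moves the expansion point to $\boldsymbol x$. We keep it at $\boldsymbol b=\boldsymbol 0$, so that these methods allocate the same effects as the others.

As in [1], LRP-$\epsilon$ is taken with ReLU or identity activations and $\epsilon\to0$, and we assume that all $z_u\ne0$. It then equals Gradient×Input [4]. Grad-CAM is taken before its final ReLU, with the entries of a feature map $\boldsymbol x$ as the input variables. It equals Gradient×Input of the network $\boldsymbol y\mapsto f(\boldsymbol x+\Pi(\boldsymbol y-\boldsymbol x))$ at $\boldsymbol y=\boldsymbol x$, where $\Pi$ averages within each channel. Its trees are those of this network.

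**DeepLIFT Rescale, DeepLIFT RevealCancel and Deep SHAP.** Write

$$\sigma[p,p']=\int_0^1\sigma'(p+t(p'-p))\,dt$$

for the divided difference. A *group rule* partitions each $P_u$ into groups. Rescale uses one group, RevealCancel separates $d_{uv}>0$ from $d_{uv}\le0$, and Deep SHAP uses singletons.

Order the groups uniformly at random, and let $T$ be the union of the groups that precede $G$. The rule returns $\boldsymbol a=\boldsymbol A(o)$, where $\boldsymbol A(i)=\Delta_i\boldsymbol e_i$ and

$$\boldsymbol A(u)=\sum_Gm_{uG}\sum_{v\in G}W_{uv}\boldsymbol A(v),\qquad m_{uG}=\mathbb E\,\sigma_u[\tilde z_u+d_{uT},\ \tilde z_u+d_{uT}+d_{uG}].\tag{4}$$

Unrolled over paths, this is the chain rule for multipliers [5]. The number $m_{uG}d_{uG}$ is the Shapley value of the group $G$ at $u$. Hence the fraction $m_{uG}d_{uv}/\Delta_u$ passed from $u$ to $v$ is the one given in [1], whenever the denominators there are nonzero.

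For $\tau=u[\tau_1,\dots,\tau_k]$, let $\mathcal G(\tau)$ be the set of groups that contain a child label $v_j$. For such a group, let $\bar{\boldsymbol w}_G(\tau)$ be the mean of $\boldsymbol w(\tau_j)$ over the $j$ with $v_j\in G$. The weights are

$$\boldsymbol w(i)=\boldsymbol e_i,\qquad \boldsymbol w(\tau)=\frac1{|\mathcal G(\tau)|}\sum_{G\in\mathcal G(\tau)}\bar{\boldsymbol w}_G(\tau).\tag{5}$$

In words, a walker starts at the root. At each step it chooses uniformly a group that is represented among the children, and then a child in that group. The weight $w_i(\tau)$ is the probability that it stops at a leaf labelled $i$.

**LRP-$\alpha\beta$ and Deep Taylor.** Use the zero reference and the two sign groups. Give the positive group the coefficient $\theta_G=\alpha$ and the other group $\theta_G=\beta$. Deep Taylor is the case $(\alpha,\beta)=(1,0)$. A group with $d_{uG}=0$ receives nothing and is omitted. The method returns $\boldsymbol a=f(\boldsymbol x)\boldsymbol\ell(o)$, where

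$$\boldsymbol\ell(i)=\boldsymbol e_i,\qquad\boldsymbol\ell(u)=\sum_G\theta_G\boldsymbol\ell_G(u),\qquad \boldsymbol\ell_G(u)=\sum_{v\in G}\frac{d_{uv}}{d_{uG}}\boldsymbol\ell(v).$$

Its weights are $\boldsymbol w(i)=\boldsymbol e_i$ and

$$\boldsymbol w(\tau)=\sum_{G\in\mathcal G(\tau)}\theta_G\,\bar{\boldsymbol w}_G(\tau)+\sum_{G\notin\mathcal G(\tau)}\theta_G\,\boldsymbol\ell_G(u).\tag{6}$$

As in [1], the sign groups and the ratios $d_{uv}/d_{uG}$ depend on the sample. They are always computed in $f$, never in $f_h$.

For a single neuron, Eqs. (5) and (6) depend only on $\boldsymbol\kappa(\tau)$ and reduce to Theorems 11–15 of [1]. There the LRP rules start from $x_o-\sigma_o(s_o)$, which amounts to omitting the tree $o[\,]$.

### 3.5 Recovering attributions from interactions of bounded order

For sigmoid, tanh and softplus networks, the unsmoothed interactions determine the attribution even where their series diverges.

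Suppose that each $\sigma_u$ is holomorphic on the strip $|\operatorname{Im}z|<\rho$, with $|\sigma_u'|\le\gamma_u$ there. We may take $(\rho,\gamma)=(\frac\pi2,\frac12)$ for sigmoid, $(\frac\pi2,1)$ for softplus and $(\frac\pi4,2)$ for tanh. Define recursively

$$g_i=|\Delta_i|,\qquad\Lambda_u=\sum_v|W_{uv}|g_v,\qquad g_u=\gamma_u\Lambda_u.$$

Let $M\ge g_o$, and let $\Lambda>0$ bound $\Lambda_u$ at every non-affine neuron. Put

$$q=\tanh\frac{\pi\Lambda}{4\rho},\qquad\psi(\zeta)=\frac{\operatorname{artanh}\zeta}{\operatorname{artanh}q},\qquad\lambda_{K,k}=\sum_{j=0}^{K-1}\bigl(1-q^{2(K-j)}\bigr)q^j\,[\zeta^j]\psi^{k-1},$$

where $[\zeta^j]$ extracts a coefficient. Since $\psi$ has nonnegative coefficients and $\psi(q)=1$, the numbers $\lambda_{K,k}$ lie in $[0,1]$ and tend to $1$ as $K\to\infty$.

**Theorem 2.** *(Proof in Appendix B) For every row of Table 2 except the last, every depth and every $K\ge1$,*

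$$\Bigl|a_i-\sum_{|\tau|\le K}\lambda_{K,|\tau|}\,w_i(\tau)I(\tau)\Bigr|\le Mq^K.\tag{7}$$

*Conversely, fix $\rho,\Lambda,M$, and consider any estimator that sees only the tree interactions of order at most $K$. Its worst-case error over these networks is at least $Mq^K$ for Gradient×Input, and at least $Mq^K/(K+1)$ for each of the other rows covered by Eq. (7).*

So the base $q$ is optimal, and for Gradient×Input the bound is exact. For the first five rows, Proposition 2 turns Eq. (7) into a version of Eq. (1) that converges at every input.

## 4 Evaluating attribution methods

### 4.1 Principles that characterize the allocation of interactions

We now ask which methods allocate tree interactions with constant weights. In this subsection, activations are polynomials and the baseline reference is used. A *method* on a fixed graph is any map from the network parameters, $\boldsymbol x$ and $\boldsymbol b$ to a vector $\boldsymbol a$. We consider two properties.

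**Smoothness.** For each bound on the degrees, $\boldsymbol a$ is a $C^\infty$ function of the weights, the biases, the coefficients of the activations, $\boldsymbol x$ and $\boldsymbol b$.

**Independence of units.** Re-express each $x_v$ as $\mu_vx_v+\text{const}$ and each $z_u$ as $\nu_uz_u+\text{const}$, with $\mu_v,\nu_u>0$. Transform the parameters, $\boldsymbol x$ and $\boldsymbol b$ accordingly. Then $\boldsymbol a$ becomes $\mu_o\boldsymbol a$.

Each $I(\tau)$ is a monomial in the variables $W_{uv},c_{u,k},\Delta_i$. We call weights *canonical* if they agree on trees with the same monomial.

**Theorem 3.** *(Proof in Appendix B) A method is smooth and independent of units if and only if $\boldsymbol a=\sum_\tau\boldsymbol w(\tau)I(\tau)$ for constant vectors $\boldsymbol w(\tau)$. Such a method has unique canonical weights, and the following statements hold.*

1. *The identity $\sum_ia_i=f(\boldsymbol x)-f(\boldsymbol b)$ always holds if and only if $\sum_iw_i(\tau)=1$ for all $\tau$.*
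2. *The equality $x_i=b_i$ always implies $a_i=0$ if and only if $w_i(\tau)=0$ whenever $i\notin S_\tau$.*
3. *Suppose that the method is given on all graphs. It satisfies Eq. (1) with constant weights if and only if it is implementation invariant, that is, it depends on the network only through $f$.*

Neither linearity nor a layer-wise structure is assumed. Statements 1 and 2 show that the principles of complete allocation and of no unrelated allocation in [1] correspond exactly to observable properties of the scores.

### 4.2 Evaluating attribution methods end to end

By Table 2, Integrated Gradients, Expected Gradients, the Shapley value and the three group rules satisfy both principles at every depth, *with respect to tree interactions*. For the group rules, this does not carry over to Taylor interactions. Trees that cancel in $f$ may be allocated differently.

**Theorem 4.** *(Proof in Appendix B) Fix a baseline and one of DeepLIFT Rescale, DeepLIFT RevealCancel and Deep SHAP. Let $F,R_1,\dots,R_n$ be polynomials with $F(\boldsymbol 0)=0$. There is a network with polynomial activations such that*

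$$f(\boldsymbol x)-f(\boldsymbol b)=F(\boldsymbol\Delta)\quad\text{and}\quad a_i=R_i(\boldsymbol\Delta)\qquad\text{for all }\boldsymbol x\text{ and }i\tag{8}$$

*if and only if the following conditions hold:*

1. *$\sum_iR_i=F$;*
2. *$\Delta_i$ divides $R_i$ for each $i$;*
3. *in degrees at most two, $(R_i)$ agrees with the Integrated Gradients of $F$.*

*Two nonlinear layers then suffice. Under the same conditions, for every $K$ and every analytic non-polynomial activation $\sigma$, a network with two layers of $\sigma$-neurons, and otherwise identity neurons, satisfies Eq. (8) up to $O(\|\boldsymbol\Delta\|^{K+1})$.*

For example, a network that computes $f\equiv0$ can receive the attribution $\Delta_1\Delta_2\Delta_3\,(1,-1,0)$. All its Taylor interactions vanish. Hence Eq. (1) fails end to end for these three methods, even if its weights may depend on the network and the input. Some refinement of Taylor interactions is therefore unavoidable.

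## 5 Conclusion

Tree interactions extend the unification of fourteen attribution methods to networks of any depth, including ReLU networks, with no restriction on the distance from the baseline. On polynomial networks they describe exactly the smooth methods that are independent of units, and Taylor interactions describe the implementation-invariant ones among them. Our finite-order bound does not cover LRP-$\alpha\beta$ or Deep Taylor. We also have not treated propagation rules designed for attention or normalization layers.

## Appendix A

**Proof of Proposition 1.** Put $E_v=\sum_{\tau\in\mathcal T_v}2^{|\tau|}|I(\tau)|$. By Eq. (2),

$$E_i=2|\Delta_i|,\qquad E_u=\sum_k|c_{u,k}|\Bigl(\sum_v|W_{uv}|E_v\Bigr)^k.$$

For entire activations, every $E_u$ is finite by induction along the graph. In the local case $c_{u,0}=0$, and the same induction shows that $E_u$ is finite for small $\boldsymbol\Delta$ and tends to $0$ with $\boldsymbol\Delta$. We may therefore rearrange the sums. A second induction gives

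$$\sum_{\tau\in\mathcal T_u}I(\tau)=\sum_kc_{u,k}\Bigl(\sum_vW_{uv}\Delta_v\Bigr)^k=\sigma_u(z_u)-r_u=\Delta_u.\qquad\blacksquare$$

**Lemma 1 (smoothing).**

*(a) The node values of $f_h$ converge to those of $f$, uniformly on bounded sets of inputs. For piecewise linear activations, the error is $O(h)$.*

*(b) Let $p_h,p:[0,1]\to\mathbb R$ be continuous, with $p_h\to p$ uniformly. Suppose that $p(t)$ is not a kink of $\sigma$ for almost every $t$. Then $(\sigma^h)'(p_h(t))$ is uniformly bounded for small $h$, and*

$$\int_0^1\bigl|(\sigma^h)'(p_h(t))-\sigma'(p(t))\bigr|\,dt\to0.$$

*The integral is $O(h)$ if $\sigma$ and $p$ are piecewise linear and $\|p_h-p\|_\infty=O(h)$.*

*Proof.* (a) The growth bound gives $\sigma^h\to\sigma$ locally uniformly. For Lipschitz $\sigma$, it gives $|\sigma^h-\sigma|\le Ch$. Now use induction along the graph.

(b) We have $(\sigma^h)'(p_h(t))=\mathbb E\,\sigma'(p_h(t)+h\xi)$, and the integrand is dominated by $C'e^{C|\xi|}$. The function $\sigma'$ is continuous at $p(t)$ for almost every $t$. Dominated convergence proves the first claims.

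In the piecewise linear case, let $\delta(t)$ be the distance from $p(t)$ to the kinks. The error at $t$ is at most $C\Pr[\delta(t)\le h(C+|\xi|)]$. Each of the finitely many pieces of $p$ either has nonzero slope or is constant away from the kinks. So $\{t:\delta(t)\le y\}$ has measure at most $C'y$ for all $y>0$. Fubini's theorem bounds the integral by $CC'h\,\mathbb E(C+|\xi|)$. ∎

**Proof of Proposition 2.** Each $I(\tau)$ equals $\boldsymbol\Delta^{\boldsymbol\kappa(\tau)}$ times a factor that does not depend on $\boldsymbol x$. Proposition 1 and the uniqueness of power series give the first identity.

Masking the variables outside $T$ removes exactly the trees with $S_\tau\not\subseteq T$. Hence $f_h(\boldsymbol x_T)-f_h(\boldsymbol b)=\sum_{S_\tau\subseteq T}I_h(\tau)$. Möbius inversion and Lemma 1(a) give the second identity. ∎

**Lemma 2 (one neuron).** *In the convergent case, let $\boldsymbol w$ be a bounded function on trees, and put $\boldsymbol B(v)=\sum_{\tau\in\mathcal T_v}\boldsymbol w(\tau)I(\tau)$. Let $G,T\subseteq P_u$ be disjoint. Let $\mathcal T_u(G,T)$ be the set of trees in $\mathcal T_u$ whose child labels all lie in $G\cup T$, with at least one in $G$. Then*

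$$\sum_{\tau\in\mathcal T_u(G,T)}\bar{\boldsymbol w}_G(\tau)I(\tau)=\sigma_u[\tilde z_u+d_{uT},\ \tilde z_u+d_{uT}+d_{uG}]\sum_{v\in G}W_{uv}\boldsymbol B(v).$$

*Proof.* All sums converge absolutely by Proposition 1. Put $\boldsymbol Y=\sum_{v\in G}W_{uv}\boldsymbol B(v)$. Fix the number $k$ of children and the $m\ge1$ positions whose labels lie in $G$.

The vector $\bar{\boldsymbol w}_G(\tau)$ is a mean of $m$ terms $\boldsymbol w(\tau_j)$. By Eq. (2) and Proposition 1, summing any one $\boldsymbol w(\tau_j)I(\tau)$ over the labels and subtrees gives $c_{u,k}\boldsymbol Yd_{uG}^{m-1}d_{uT}^{k-m}$. The mean has the same sum. The total is therefore

$$\boldsymbol Y\sum_kc_{u,k}\sum_{m=1}^k\binom kmd_{uG}^{m-1}d_{uT}^{k-m}.$$

The inner sum is the divided difference of $t^k$ at $d_{uT}$ and $d_{uT}+d_{uG}$, including when $d_{uG}=0$. Summing over $k$ proves the lemma. ∎

## Appendix B

### Proof of Theorem 1

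The weights in the first row of Table 2 are at most $2^{|\tau|}$. All the other weights are bounded; for Eq. (6), this follows by induction along the graph. Absolute convergence thus follows from Proposition 1. A superscript $h$ marks quantities computed in $f_h$.

*Step 1: the first five rows.* By Section 3.4, it suffices to treat Gradient×Input, the two occlusion methods, Integrated Gradients and the Shapley value. In the convergent case, $\sum_\tau I(\tau)$ is a power series that converges absolutely at $2\boldsymbol\Delta$. We may therefore mask, differentiate and integrate it term by term, as in [1]. For one monomial $I=I(\tau)$:

- Gradient×Input gives $\Delta_i\partial_iI=\kappa_iI$.
- Integrated Gradients gives $\kappa_iI\int_0^1t^{|\tau|-1}dt=\kappa_iI/|\tau|$.
- Masking a set $Q$ removes $I$ exactly when $Q$ meets $S_\tau$. This gives both occlusion rules.
- In the game $T\mapsto I\cdot\mathbf 1[S_\tau\subseteq T]$, the member of $S_\tau$ that arrives last receives $I$. So each member has Shapley value $I/|S_\tau|$.

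For a general network, it follows that the series in Eq. (3) is the attribution of $f_h$. The masking methods converge by Lemma 1(a). The gradient is a polynomial in the bounded slopes $\sigma_u'(z_u)$. Hence the gradient methods converge by Lemma 1(b), applied to $p(t)=z_u(\boldsymbol b+t\boldsymbol\Delta)$ or to the constant $z_u(\boldsymbol x)$.

*Step 2: group rules.* Fix any partitions, and first assume the convergent case. A group $G\in\mathcal G(\tau)$ comes last among $\mathcal G(\tau)$ in the random order with probability $1/|\mathcal G(\tau)|$. This happens exactly when $\tau\in\mathcal T_u(G,T)$, where $T$ is the union of the groups that precede $G$. By Eq. (5) and Lemma 2,

$$\boldsymbol B(u)=\sum_G\mathbb E\sum_{\tau\in\mathcal T_u(G,T)}\bar{\boldsymbol w}_G(\tau)I(\tau)=\sum_Gm_{uG}\sum_{v\in G}W_{uv}\boldsymbol B(v).$$

Also $\boldsymbol B(i)=\Delta_i\boldsymbol e_i$. This is the recursion (4), so $\boldsymbol B(o)=\boldsymbol a$.

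For a general network, apply this identity to $f_h$ with the partitions of $f$. By Lemma 1(a), the endpoints of each divided difference converge. By Lemma 1(b), applied to the affine path between the endpoints, $m^h_{uG}\to m_{uG}$. Hence $\boldsymbol B^h(o)\to\boldsymbol a$.

*Step 3: LRP-$\alpha\beta$ and Deep Taylor.* We show by induction that $\boldsymbol B^h(v)\to x_v\boldsymbol\ell(v)$. This is clear for inputs. At a neuron $u$, take a group $G$ with $d_{uG}\neq0$, and put $T=P_u\setminus G$.

The trees with no child label in $G$ have total effect $\sum_kc^h_{u,k}(d^h_{uT})^k=\sigma_u^h(s_u+d^h_{uT})$. The remaining trees form $\mathcal T_u(G,T)$. By Eq. (6) and Lemma 2, the contribution of $G$ to $\boldsymbol B^h(u)$ is $\theta_G$ times

$$\sigma^h_u[s_u+d^h_{uT},\,z^h_u]\sum_{v\in G}W_{uv}\boldsymbol B^h(v)+\sigma_u^h(s_u+d^h_{uT})\,\boldsymbol\ell_G(u).$$

By induction, the sum over $v$ tends to $d_{uG}\boldsymbol\ell_G(u)$. Since $z_u-(s_u+d_{uT})=d_{uG}\ne0$, the whole expression tends to

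$$\bigl(x_u-\sigma_u(s_u+d_{uT})\bigr)\boldsymbol\ell_G(u)+\sigma_u(s_u+d_{uT})\boldsymbol\ell_G(u)=x_u\boldsymbol\ell_G(u).$$

Summing over $G$ completes the induction. For entire activations, the same computation applies without smoothing.

*Step 4: the rate.* For piecewise linear activations, each use of Lemma 1 above has error $O(h)$. These errors pass through finitely many sums and products of bounded quantities, so the total error is $O(h)$. ∎

### Proof of Theorem 2

*Step 1: analytic continuation.* Consider complex inputs $b_i+t_i\Delta_i$ with $\eta=\max_i|\operatorname{Im}t_i|<\rho/\Lambda$. Each $\sigma_u$ is real on the real axis, so $|\operatorname{Im}\sigma_u(z)|\le\gamma_u|\operatorname{Im}z|$ on the strip. For affine $\sigma_u$, this holds everywhere. By induction, $|\operatorname{Im}x_v|\le\eta g_v$, and every partial sum $\tilde z_u+d_{uT}$ has imaginary part at most $\eta\Lambda_u$ in absolute value.

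At a non-affine neuron, all these partial sums therefore lie in the strip. The strip is convex, so all slopes and divided differences are holomorphic in $\boldsymbol t$ and bounded by $\gamma_u$. In particular, the output $F(\boldsymbol t)$ is holomorphic, and the chain rule gives $\sum_i|\partial_iF|\le g_o\le M$.

Let $a_i(t)$ be the attribution at $\boldsymbol b+t\boldsymbol\Delta$, with the partitions frozen at $t=1$. For the first five rows, $a_i(t)/t$ is an average of values of $\partial_iF$, or of $\sum_{j\in Q}\partial_jF$, at points $t\boldsymbol y$ with $\boldsymbol y\in[0,1]^n$. For a group rule, Eq. (4) gives $\|\boldsymbol A(v)/t\|_1\le g_v$ by induction. In every case, $a_i(t)/t$ is holomorphic and bounded by $M$ on $|\operatorname{Im}t|<\rho/\Lambda$.

By Steps 1 and 2 of the preceding proof, near $t=0$ we have

$$a_i(t)=\sum_{k\ge1}a_{i,k}t^k,\qquad a_{i,k}=\sum_{|\tau|=k}w_i(\tau)I(\tau).$$

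*Step 2: the upper bound.* The map $\psi$ sends the unit disc onto $|\operatorname{Im}t|<\rho/\Lambda$, with $\psi(0)=0$ and $\psi(q)=1$. Put $\Phi(\zeta)=a_i(\psi(\zeta))/\psi(\zeta)=\sum_j\Phi_j\zeta^j$. Then

$$|\Phi|\le M,\qquad\Phi(q)=a_i,\qquad\Phi_j=\sum_{k\le j+1}a_{i,k}[\zeta^j]\psi^{k-1}.$$

The difference in Eq. (7) is therefore

$$\Phi(q)-\sum_{j<K}\bigl(1-q^{2(K-j)}\bigr)q^j\Phi_j=q^K\sum_{j\ge0}q^{|j-K|}\Phi_j.$$

The Poisson kernel $\mathcal P(\varphi)=\sum_{m\in\mathbb Z}q^{|m|}e^{\mathrm im\varphi}$ is nonnegative and has mean one. So for $r<1$,

$$\Bigl|\sum_jq^{|j-K|}r^j\Phi_j\Bigr|=\Bigl|\frac1{2\pi}\int_0^{2\pi}\Phi(re^{\mathrm i\varphi})e^{-\mathrm iK\varphi}\mathcal P(\varphi)\,d\varphi\Bigr|\le M.$$

Since $|\Phi_j|\le M$, we may let $r\uparrow1$. This proves Eq. (7).

*Step 3: the lower bound.* Take $n=1$, $b=0$ and $x=1$. Consider the two one-neuron networks $f_\pm(x)=\sigma_\pm(\Lambda x)$, where

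$$\sigma_\pm(z)=\pm\frac M\Lambda\int_0^z\tanh^K\Bigl(\frac{\pi y}{4\rho}\Bigr)dy.$$

Both satisfy the hypotheses with $\gamma=M/\Lambda$. All their tree interactions of order at most $K$ vanish, so an estimator returns the same value on both.

Gradient×Input equals $\pm Mq^K$. The other methods all return

$$f_\pm(1)-f_\pm(0)=\pm M\int_0^1\tanh^K\Bigl(\frac{\pi\Lambda t}{4\rho}\Bigr)dt.$$

By concavity, the integrand is at least $(qt)^K$, so this value has magnitude at least $Mq^K/(K+1)$. The estimator incurs the stated error on one of the two networks. ∎

### Proof of Theorem 3

By shifting all $x_v$ and $z_u$, we may assume that $\boldsymbol b=\boldsymbol 0$, $s_u=0$ and $\sigma_u(z)=\sum_{k=1}^Dc_{u,k}z^k$. Let $\omega=(W,c,\boldsymbol\Delta)$. The remaining changes of units act by

$$\Delta_i\mapsto\mu_i\Delta_i,\qquad W_{uv}\mapsto\nu_uW_{uv}/\mu_v,\qquad c_{u,k}\mapsto\mu_uc_{u,k}/\nu_u^k.\tag{9}$$

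By Eq. (2), they multiply each $I(\tau)$ by $\mu_o$. For fixed $D$, only finitely many trees contribute, and each $I(\tau)$ is a polynomial in the original parameters. Hence every allocation with constant weights has both properties. We now prove the converse.

*Step 1: the method is a polynomial.* Choose positive integers along the graph such that $p_i=1$ for inputs, $p'_u>p_v$ for $v\in P_u$, and $p_u>Dp'_u$. Apply Eq. (9) with $\mu_v=t^{p_v}$ and $\nu_u=t^{p'_u}$, and call the result $\omega_t$. Every coordinate of $\omega$ is multiplied by a positive integer power of $t$.

Let $\boldsymbol Q$ be the Taylor polynomial of $\boldsymbol a$ at $\omega=0$ of degree $p_o$. As $t\downarrow0$,

$$\boldsymbol a(\omega)=t^{-p_o}\boldsymbol a(\omega_t)=t^{-p_o}\boldsymbol Q(\omega_t)+O(t).$$

Thus $\boldsymbol a(\omega)$ is the constant term of the Laurent polynomial $t^{-p_o}\boldsymbol Q(\omega_t)$. That term is a polynomial in $\omega$.

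*Step 2: each monomial comes from a tree.* Suppose that $\prod W_{uv}^{e_{uv}}\prod c_{u,k}^{n_{u,k}}\prod\Delta_i^{\kappa_i}$ occurs in $\boldsymbol a$. Eq. (9) must multiply it by $\mu_o$. Comparing exponents gives, for neurons $u,v$ and inputs $i$,

$$\sum_{v'\in P_u}e_{uv'}=\sum_kk\,n_{u,k},\qquad\sum_kn_{v,k}=\sum_ue_{uv}+\mathbf 1[v=o],\qquad\kappa_i=\sum_ue_{ui}.$$

Create $\kappa_i$ leaves labelled $i$, and $n_{u,k}$ vertices labelled $u$ with $k$ ordered slots each. By the first equation, the slots of the $u$-vertices can be labelled so that $e_{uv}$ of them carry the label $v$. By the other two equations, for each node $v\ne o$, the slots labelled $v$ can be matched bijectively with the vertices labelled $v$.

Exactly one vertex is labelled $o$, and every other vertex now has exactly one parent. The network is acyclic, so following parents always leads to the $o$-vertex. The result is a tree with the given monomial.

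Only finitely many trees share a monomial. Dividing its coefficient equally among them gives canonical weights. These are unique, because distinct monomials are linearly independent. They do not depend on $D$, because lowering $D$ only sets some variables to zero.

*Step 3: the three statements.* Statement 1 follows by comparing coefficients with $f(\boldsymbol x)-f(\boldsymbol b)=\sum_\tau I(\tau)$. Statement 2 holds because a polynomial vanishes on $\{\Delta_i=0\}$ exactly when each of its monomials contains $\Delta_i$.

For statement 3, Eq. (1) clearly implies implementation invariance. Conversely, write $\boldsymbol a=\boldsymbol a(f,\boldsymbol\Delta)$. The polynomials of degree at most $D$ without constant term have a basis consisting of powers of linear forms. Realize $f$ by one hidden layer that computes this basis, followed by an identity output neuron. Each tree with nonzero effect contains exactly one output weight. So $\boldsymbol a$ is linear in $f$ and polynomial in $\boldsymbol\Delta$.

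If all $\Delta_i>0$, rescaling the inputs by $1/\Delta_i$ gives

$$\boldsymbol a(\boldsymbol y^{\boldsymbol\kappa},\boldsymbol\Delta)=\boldsymbol\Delta^{\boldsymbol\kappa}\,\boldsymbol a(\boldsymbol y^{\boldsymbol\kappa},\boldsymbol 1).$$

This polynomial identity extends to all $\boldsymbol\Delta$. Hence Eq. (1) holds with $w_{i,\boldsymbol\kappa}=a_i(\boldsymbol y^{\boldsymbol\kappa},\boldsymbol 1)$. ∎

### Proof of Theorem 4

*Necessity.* The weights (5) form a probability vector supported on $S_\tau$. By Theorem 1, this gives conditions 1 and 2.

A tree of order one is a path. A tree of order two has exactly one branching vertex, with two children. Each child is chosen with probability $\frac12$, whether or not the two share a group. Thus $w_i(\tau)=\kappa_i(\tau)/|\tau|$ whenever $|\tau|\le2$. The rule therefore differs from Integrated Gradients by $O(\|\boldsymbol\Delta\|^3)$, which gives condition 3.

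*Sufficiency.* We use networks in which all neurons have baseline value zero, and each nonlinear neuron is fed by a single identity neuron. On such networks the three rules coincide, by Eq. (4). Linear combinations of such networks have the corresponding linear combinations of attributions.

A neuron that computes $(\boldsymbol p\cdot\boldsymbol\Delta)^k$ has attribution $(\boldsymbol p\cdot\boldsymbol\Delta)^{k-1}(p_i\Delta_i)_i$, which equals its Integrated Gradients. Such powers span the polynomials without constant term. Hence every such polynomial $g$ has a realization with one nonlinear layer, whose attribution $\boldsymbol A(g)$ is the Integrated Gradients of $g$.

A second nonlinear layer forms $gg'=\frac14\bigl((g+g')^2-(g-g')^2\bigr)$. By Eq. (4), its attribution is $\frac12\bigl(g'\boldsymbol A(g)+g\boldsymbol A(g')\bigr)$.

Let $\boldsymbol\kappa$ have order $k\ge3$, and let $\kappa_i>0$. Taking $g=\Delta_i$ and $g'=\boldsymbol\Delta^{\boldsymbol\kappa-\boldsymbol e_i}$ gives a network that computes $\boldsymbol\Delta^{\boldsymbol\kappa}$, with attribution

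$$\frac{\boldsymbol\Delta^{\boldsymbol\kappa}}2\Bigl(\boldsymbol e_i+\frac{\boldsymbol\kappa-\boldsymbol e_i}{k-1}\Bigr).$$

The difference of the networks for $i$ and $j$ computes zero. Its attribution is

$$\frac{k-2}{2(k-1)}\,\boldsymbol\Delta^{\boldsymbol\kappa}(\boldsymbol e_i-\boldsymbol e_j).\tag{10}$$

Now consider the coefficient vector of $\boldsymbol\Delta^{\boldsymbol\kappa}$ in $(R_i)_i-\boldsymbol A(F)$. It sums to zero by condition 1. It is supported on $\{i:\kappa_i>0\}$ by condition 2. It vanishes in orders at most two by condition 3. So $(R_i)_i-\boldsymbol A(F)$ is a linear combination of the vectors (10). Adding the corresponding zero networks to the one-layer realization of $F$ proves Eq. (8).

*A fixed activation.* No derivative of $\sigma$ vanishes identically, so there is a point $s$ with $\sigma^{(k)}(s)\ne0$ for $1\le k\le K$. The matrix $(j^k)_{j,k=1}^K$ is invertible. Hence, for each nonlinear activation $p$ used above, there are numbers $\beta_j$ such that

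$$\tilde p(z):=\sum_{j=1}^K\beta_j\bigl(\sigma(s+jz)-\sigma(s)\bigr)=p(z)+O(z^{K+1}).$$

Replace each nonlinear neuron by the corresponding $K$ $\sigma$-neurons and one identity neuron. Divided differences are linear, so in Eq. (4) this block acts as a single neuron with activation $\tilde p$. Trees of order at most $K$ involve only the coefficients $c_{u,k}$ with $k\le K$, and these are unchanged. By the local case of Proposition 1 and Theorem 1, both $f$ and $\boldsymbol a$ change by $O(\|\boldsymbol\Delta\|^{K+1})$. ∎
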